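# Statistical inference after implicit SGD: model-free Gaussian pivots up to the critical dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged implicit stochastic gradient descent (ISGD) with a plug-in sandwich covariance gives confidence intervals that are asymptotically valid in fixed dimension. We show that these two ingredients can be upgraded, within a single pass over the data, to an estimator whose entire $p$-dimensional law is Gaussian to high accuracy. Suppose the gradient of the convex risk has $s$ bounded derivatives. Our estimator is within $Cn^{\varepsilon}\sqrt n\,(p/n)^{s/2}$, in total variation, of a normal vector centered at the minimizer whose covariance is $1+\delta$ times the reported plug-in matrix. Here $\varepsilon,\delta>0$ are arbitrary. No parametric model is assumed, the data may be discrete, and the sample loss may be nondifferentiable. For $p\gtrsim\log n$, a matching lower bound shows that no estimator improves the rate by more than the factor $n^\varepsilon$. The critical dimension is therefore $n^{1-1/s}$. Below it, every procedure for the Gaussian shift model transfers to the original problem with an arbitrarily small loss of efficiency.

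## 1 Introduction

Many estimation problems ask for the minimizer $\theta_\star\in\mathbb R^p$ of a convex risk
$$
L(\theta)=\mathbf E[\ell(Z,\theta)], \tag{1}
$$
given a stream $Z_1,\dots,Z_n$ of independent copies of $Z$. ISGD processes the stream by the update
$$
\theta_k=\operatorname*{argmin}_{\theta\in\Theta}\Big\{\ell(Z_k,\theta)+\tfrac1{2\gamma_k}\|\theta-\theta_{k-1}\|^2\Big\}. \tag{2}
$$
The average of the iterates is called the proximal Polyak–Ruppert (proxPR) estimator. Toulis and Airoldi (2017) studied ISGD for generalized linear models, and Asi and Duchi (2019) proved asymptotic normality of the average.

Lee, Lee and Won (2022) made this theory usable for inference without a model. Write
$$
\mathcal H(\theta)=\nabla^2L(\theta),\qquad \mathcal I(\theta)=\mathbf E[\nabla\ell(Z,\theta)\nabla\ell(Z,\theta)^T].
$$
Following Chen et al. (2020), they estimate both matrices on-line. This justifies, for fixed $p$, the working approximation
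$$
\hat\theta\approx\mathcal N\big(\theta_\star,\ \hat H^{-1}\hat I\hat H^{-1}/n\big). \tag{3}
$$
Their experiments also show its fragility. Nominal 95% intervals from the average cover as little as 73% in a smoothed quantile problem, and the analogous last-iterate intervals cover 99.97% at $p=200$. They close by asking for better covariance estimators.

The error of the covariance estimator is one of three errors in (3). The others are the bias caused by the nonlinearity of $\nabla L$, and the higher cumulants of the gradient noise. All three grow with $p$. We ask how accurately a statement like (3) can be made to hold when the estimator is ours to choose. For an estimator $\hat\theta$ reported with a covariance matrix $\hat\Sigma$, define
$$
\Delta(\hat\theta,\hat\Sigma)=d_{\rm TV}\Big((\hat\theta,\hat\Sigma),\ (\theta_\star+\hat\Sigma^{1/2}\Xi,\ \hat\Sigma)\Big), \tag{4}
$$
where $\Xi\sim\mathcal N(0,I_p)$ is independent of $\hat\Sigma$. A small $\Delta$ validates all uses of (3) at once, including simultaneous intervals, nonlinear functionals and inference after selection.

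Most earlier results in growing dimension treat one functional at a time. Plug-in estimators generally need $p^2\ll n$ (Portnoy, 1988), and the jackknife reaches $p\ll n^{2/3}$ up to logarithms (Lin et al., 2024). For least squares, Agrawalla et al. (2025) reach $p\le n^{1-\varepsilon}$ with SGD. When the data are Gaussian to begin with, $n^{1-1/s}$ is the critical dimension for estimating one $s$-smooth functional at the root-$n$ rate (Nemirovski, 2000; Koltchinskii and Zhilova, 2021).

The total variation results closest to ours assume a correctly specified model. They include Bernstein–von Mises theorems for $p^2\ll n$ (Katsevich, 2023; Lee, Choi, Kim and Chae, 2026), asymptotic equivalence for generalized linear models (Grama and Nussbaum, 1998), and reductions between location families (Lou et al., 2024). We know of no published bound on (4) for problem (1) that goes past $p^2\asymp n$.

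**Contributions.**

1. We turn a sample from an unknown distribution into a Gaussian vector with the same mean and nearly the best possible covariance. For $p\le n^{1-\varepsilon}$, the total variation error is smaller than any prescribed power of $n$ (Theorem 3.1).
2. For problem (1), we construct a one-pass estimator with $\Delta\le Cn^\varepsilon\sqrt n(p/n)^{s/2}$ (Theorem 4.2). Its covariance is the plug-in sandwich inflated by $1+\delta$. The estimation error of the sandwich does not enter the bound.
3. We show that this rate is optimal up to the factor $n^\varepsilon$ (Theorem 4.4).

*Table 1. Gaussian approximations for inference. Logarithmic factors are omitted.*

| | Model free | One pass | Dimension | Object approximated |
|---|---|---|---|---|
| Lee, Lee and Won (2022) | ✓ | ✓ | fixed | whole vector, weakly |
| Katsevich (2023) | ✗ | ✗ | $n^{1/2}$ | posterior, in TV |
| Lee, Choi, Kim and Chae (2026) | ✗ | ✓ | $n^{1/2}$ | posterior, in TV |
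| Lin et al. (2024) | ✓ | ✗ | $n^{2/3}$ | one functional |
| Agrawalla et al. (2025) | least squares | ✓ | $n^{1-\varepsilon}$ | one linear functional |
| This work | ✓ | ✓ | $n^{1-1/s-\varepsilon}$ | whole vector, in TV |

## 2 Preliminary

Fix integers $s\ge2$ and $q\ge2$, and a constant $K\ge1$. Where $\ell(z,\cdot)$ is not differentiable, $\nabla\ell$ denotes a measurable subgradient.

**Assumption A1.** Each $\ell(z,\cdot)$ is convex on $\mathbb R^p$, and each $\ell(\cdot,\theta)$ is integrable. A known closed convex set $\Theta$ of diameter at most $K$ contains the ball $\mathcal B=\{\theta:\|\theta-\theta_\star\|\le1/K\}$.

**Assumption A2.** On $\mathcal B$, the risk $L$ is $C^{s+1}$, and $\|\nabla^kL\|\le K$ for $2\le k\le s+1$.

**Assumption A3.** $\mathcal H(\theta_\star)\succeq I/K$ and $\mathcal I(\theta_\star)\succeq I/K$. On $\mathcal B$, $\|\mathcal I(\theta)-\mathcal I(\theta_\star)\|\le K\|\theta-\theta_\star\|$.

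**Assumption A4.** $\mathbf E|u^T\nabla\ell(Z,\theta)|^q\le K^q$ for all $\theta\in\Theta$ and all unit vectors $u$.

The last assumption serves only to obtain a rough estimate of the Hessian.

**Assumption B1.** For $h\in(0,1]$ we can evaluate a matrix $\mathcal H_h(Z,\theta)\succeq0$ such that, on $\mathcal B$,
$$
\|\mathbf E\,\mathcal H_h(Z,\theta)-\mathcal H(\theta)\|\le Kh,\qquad \mathbf E\|\mathcal H_h(Z,\theta)\|^q\le(Kp/h)^q .
$$

**Remark 2.1.** Only the risk has to be smooth. Let $Z=(X,Y)$, where the one-dimensional marginals of $X$ have bounded moments of high enough order. The coordinates of $X$ may be dependent or discrete. Given A1 and the two lower bounds in A3, the remaining conditions hold in the following cases.

- *Logistic regression*, with an arbitrary binary response and any $s$. Take $\mathcal H_h=\nabla^2\ell$.
- *Quantile regression*, if the conditional density of $Y$ and its first $s-1$ derivatives are bounded. Take $\mathcal H_h=(2h)^{-1}\mathbf 1\{|Y-X^T\theta|\le h\}XX^T$.

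Neither regression needs to be correctly specified.

**Notation.** Vectors carry the Euclidean norm. Matrices and tensors carry the operator norm. The constants $C,c>0$ depend on the fixed parameters of the statement at hand, and never on $n$, $p$ or the law of the data. Procedures may use their own random numbers.

## 3 Approximation of stochastic gradients by Gaussian gradients

Section 4 rests on the following result. It replaces a minibatch gradient by the population gradient plus Gaussian noise of known covariance.

**Theorem 3.1 (Gaussianization of a mean).** *For every $\varepsilon,\beta>0$ there is $q$ such that, for every $K$ and $\delta>0$, a one-pass procedure has the following property. Let $\xi_1,\dots,\xi_N$ be i.i.d. in $\mathbb R^p$, with $p\le N^{1-\varepsilon}$, $\mathbf E\xi\xi^T\preceq I$, and $\mathbf E|u^T\xi|^q\le K^q$ for all unit $u$. Then its output $\hat\mu$ satisfies*
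$$
d_{\rm TV}\Big(\hat\mu,\ \mathcal N\big(\mathbf E\xi,\ \tfrac{1+\delta}{N}I\big)\Big)\le CN^{-\beta}.
$$

The procedure adds noise whose cumulants are the negatives of those of the sample mean. Suppose, for example, that the normalized sum has third cumulant $M_3/\sqrt N$. Draw independent standard normal vectors $\Xi_1,\Xi_2$, fix a small $d>0$, and add
$$
d(\Xi_1+\Xi_2)-\frac{M_3[\Xi_1,\Xi_2,\cdot\,]}{6d^2\sqrt N}.
$$
This cancels the third cumulant to first order. The tensor $M_3$ is never estimated. Only one of its contractions is needed, and that is the mean of a random vector, available from a small fresh batch. The new batch brings its own non-Gaussian error, but at a higher order, so the process can be repeated.

Two facts make the repetition work in high dimension. First, every error term that arises can again be evaluated by nested contractions (Lemma A.1). Second, formal cancellation implies closeness in total variation (Lemma A.2). An Edgeworth expansion of the density does not give the second fact, because its first term can be of order $p/\sqrt N\gg1$. We expand the logarithm of the density instead. All of its derivatives in the expansion parameter are $O(p)$, whatever their order.

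Several ingredients are classical. Removing cumulants by polynomial transformations or iterated resampling is standard in fixed dimension (Beran, 1987; Hall, 1992). Tree expansions with paired Gaussian leaves are used for invariant measures of numerical schemes (Laurent and Vilmart, 2020). Replacing a trace by a random quadratic form is the device of Hutchinson (1990). Dimension-free derivative bounds for log-concave integrals are in the spirit of Helffer and Sjöstrand (1994). Independent subsamples for the factors of a Taylor expansion appear in Nemirovski (2000).

## 4 Locally strongly convex objectives

### 4.1 Proximal Polyak–Ruppert pilot

Run (2) from any $\theta_0\in\Theta$ on $N$ observations, with $\gamma_k=(pN)^{-1/2}$, and set $\bar\theta=N^{-1}\sum_{k=0}^{N-1}\theta_k$. On the next $N$ observations compute
$$
\hat H=\frac1N\sum_k\mathcal H_h(Z_k,\bar\theta),\qquad 
\hat I=\frac1N\sum_k\nabla\ell(Z_k,\bar\theta)\nabla\ell(Z_k,\bar\theta)^T, \tag{5}
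$$
with $h=n^{-1/(2s)}$. Clip the eigenvalues of both matrices to $[1/(2K),2K^2]$.

**Proposition 4.1 (Pilot error bound).** *Suppose A1–A4 and B1 hold with $q$ large enough in terms of $s$. Let $p\le n^{1-1/s}$, and let $N=\lfloor\alpha n\rfloor$ for a fixed $\alpha\in(0,1/2)$. With probability at least $1-Cn^{-s}$,*
$$
\|\bar\theta-\theta_\star\|+\|\hat H-\mathcal H(\theta_\star)\|+\|\hat I-\mathcal I(\theta_\star)\|\le n^{-1/(16s)}. \tag{6}
$$

We make no attempt to sharpen the exponent, since any polynomial accuracy suffices below.

### 4.2 Inference

The full procedure has three phases.

1. Compute $(\bar\theta,\hat H,\hat I)$ from a small fraction of the stream.
2. Take a bounded number of steps $\theta\leftarrow\theta-\hat H^{-1}(\text{gradient})$, with each gradient produced by Theorem 3.1. The last step uses almost all of the data.
3. Cancel the remaining bias, covariance error and higher cumulants order by order. The contractions required are finite differences of gradients, again produced by Theorem 3.1 from small batches.

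**Theorem 4.2 (Gaussian pivot in total variation).** *For every $s\ge2$ there is $q=q(s)$ with the following property. Let $\varepsilon,\delta>0$, and suppose A1–A4 and B1 hold. The procedure above returns $\hat\theta$ and*
$$
\hat\Sigma=\frac{1+\delta}{n}\,\hat H^{-1}\hat I\hat H^{-1}
$$
*such that, for all $n$ and $p$,*
$$
\Delta(\hat\theta,\hat\Sigma)\le C\,n^{\varepsilon}\sqrt n\,\Big(\frac pn\Big)^{s/2},\qquad C=C(s,\varepsilon,\delta,K). \tag{7}
$$
*Each observation is read once. Apart from evaluating proximal steps, gradients and $\mathcal H_h$, the procedure uses $O(p^2)$ memory and $O(np^2)$ arithmetic operations.*

For $s=2$, the bound vanishes under essentially the classical condition $p^2\ll n$. If the risk is smooth and all moments are bounded, it can be made smaller than any power of $n$ throughout the range $p\le n^{1-\varepsilon}$. By (6), $n\hat\Sigma$ approaches $1+\delta$ times the sandwich covariance. Letting $\delta$ decrease slowly enough with $n$ therefore retains the efficiency of proxPR.

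The next statement is immediate from (4).

**Corollary 4.3 (Transfer from the Gaussian model).** *Consider any procedure for the model $X\sim\mathcal N(\theta,\Sigma)$ with $\Sigma$ known. Suppose that its risk, for a loss with values in $[0,1]$, is at most $\alpha$ for all $\theta$ and $\Sigma$. Applied to $(\hat\theta,\hat\Sigma)$, it has risk at most $\alpha$ plus the right side of (7).*

This covers chi-squared ellipsoids, simultaneous intervals, false discovery rate control, and intervals for a contrast chosen after looking at $\hat\theta$.

**Remark 4.1.** The theorem bears on the closing question of Lee, Lee and Won. Accurate coverage does not require a more accurate covariance estimator. Phase 3 adjusts the estimator until its covariance equals the reported one.

### 4.3 Optimality

**Theorem 4.4 (Lower bound).** *Fix $s,q\ge2$ and $M>0$. There are $K,c>0$ such that the following holds for all $2\le p\le n$. There are a loss $\ell$ and finitely many data laws satisfying A1–A4 and B1 such that every pair $(\hat\theta,\hat\Sigma)$ with $\|\hat\Sigma\|\le M/n$ obeys, under one of these laws,*
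$$
\Delta(\hat\theta,\hat\Sigma)\ge c\min\big\{1,\ \sqrt n\,(p/n)^{s/2}\big\}-e^{-p/3}.
$$

The bound applies to all estimators, on-line or not. It matches (7) up to $n^\varepsilon$ once $p\ge C\log n$. Its proof adapts the bump construction of Nemirovski (2000) and Koltchinskii and Zhilova (2021), and it involves only the first coordinate of $\hat\theta$. In the worst case, then, a Gaussian law for the whole vector has the same critical dimension as root-$n$ inference on one coordinate.

## 5 Conclusion

Below the dimension $n^{1-1/s}$, a well-conditioned convex estimation problem can be reduced in one pass to the Gaussian shift model with the plug-in sandwich covariance. Above that dimension, no such reduction exists in general.

The result has limitations. The estimator is randomized, $n$ must be known in advance, and the number of correction batches grows very quickly with $s$ and $1/\varepsilon$. We do not claim that the construction is practical at high order, and we report no experiments. Removing the factor $n^\varepsilon$, and finding the fastest admissible decay of $\delta$, remain open.

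## References

Agrawalla, B., Balasubramanian, K. and Ghosal, P. (2025). Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. arXiv:2510.19734.

Asi, H. and Duchi, J. (2019). Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29.

Beran, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* 74.

Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* 111.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Helffer, B. and Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74.

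Hutchinson, M. F. (1990). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* 19.

Katsevich, A. (2023). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.

Laurent, A. and Vilmart, G. (2020). Exotic aromatic B-series for the study of long time integrators for a class of ergodic SDEs. *Math. Comp.* 89.

Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification. arXiv:2604.27442.

Lee, Y., Lee, S. and Won, J.-H. (2022). Statistical inference with implicit SGD: proximal Robbins-Monro vs. Polyak-Ruppert. *ICML*; arXiv:2206.12663.

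Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*. Springer.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.

Toulis, P. and Airoldi, E. M. (2017). Asymptotic and finite-sample properties of estimators based on stochastic gradients. *Ann. Statist.* 45.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

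## A Proofs of main results

### A.1 Preliminary

In the upper bounds we may assume that the sample size is large, by increasing $C$. A *unit Gaussian* is a vector $G\sim\mathcal N(0,I_p/p)$. It satisfies $\|G\|\le2$ except with probability $e^{-p/2}$.

**Trees.** Identify a symmetric tensor $T$ of order $k+1\ge2$ with a vector-valued $k$-linear map, by $u^TT[a_1,\dots,a_k]=T[u,a_1,\dots,a_k]$. Let $\mathcal T$ be a family of such tensors. A *tree* in the variables $g_1,\dots,g_m\in\mathbb R^p$ is either one of the variables or an expression $T[\tau_1,\dots,\tau_k]$, where $T\in\mathcal T$ and the $\tau_i$ are trees. The occurrences of variables are its *leaves*.

A *tree series* is a polynomial
$$
W(t,g)=\sum_{j\ge0}t^jW_j(g)
$$
in which each $W_j$ is a linear combination of trees. Tree series are closed under linear combination, multiplication by $t$, and substitution into one another. A series is *regular with variance $\sigma^2$* if $W_0=\sum_ic_ig_i$ and $\sigma^2=\sum_ic_i^2$ is bounded below by a positive constant.

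The *shape* of a series is its formal expression, with the numerical coefficients and the values of the tensors erased. We never collect or drop terms. Every series below has three properties:

- its shape does not depend on $n$, $p$ or the data law;
- its coefficients are bounded and known to the algorithm;
- its tensors have bounded norms, but may be unknown.

Consequently, for $t\in[0,1]$ and bounded $g$, each derivative of $W$ is bounded by a constant. We will evaluate the series at a numerical value $t=t_*$. Tensors and coefficients may depend on $t_*$, and they are held fixed when $t$ varies.

For a regular series and independent unit Gaussians $G=(G_1,\dots,G_m)$, define the formal power series in $t$
$$
\Lambda_W(t,u)=p^{-1}\log\mathbf E\exp\big(p\,u^TW(t,G)\big),\qquad u\in\mathbb R^p .
$$
Let $P(u)=\sum_{k=2}^rA_k[u,\dots,u]/k!$ with $A_k\in\mathcal T$, or let $P=0$. We say that $W$ *matches $P$ to order $j$* if
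$$
\Lambda_W(t,u)=\sigma^2\|u\|^2/2+tP(u)+O(t^j)
$$
as a formal series, for every $u$. Every regular series matches $P$ to order 1.

The next four lemmas are proved in Appendix B.

**Lemma A.1 (Cancellation).** *Let $W$ be regular and match $P$ to order $j$, and let $d>0$ be a constant. There are a form $D=\sum_id_ig_i'$ with $\sum_id_i^2=d^2$ and a linear combination $U$ of trees, both in new variables, such that*
$$
W+D+t^jU+t^{j+1}R
$$
*matches $P$ to order $j+1$ for every tree series $R$. The shapes of $D$ and $U$ depend only on $j$ and the shapes of $W$ and $P$. Their coefficients are bounded and computable from $d$ and the coefficients of $W$.*

**Lemma A.2 (From formal series to densities).** *Let $W$ be regular with variance $\sigma^2$ and match $P$ to order $S\ge2$. Let $\rho_0$ be the density of $\mathcal N(0,\sigma^2I/p)$. There are a constant $t_0>0$ and probability densities $\rho_t=\rho_0e^{-p\varphi_t}$, $0\le t\le t_0$, with $\varphi_0=0$, such that:*

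1. *$d_{\rm TV}(\rho_t,W(t,G))\le e^{-p/2}$;*
2. *each derivative of $(t,x)\mapsto\varphi_t(x)$ is bounded by a constant depending on its order;*
3. *$\|\partial_t\rho_t-pP(-\nabla/p)\rho_t\|_{L^1}\le C(pt^{S-1}+e^{-p/8})$.*

*In particular, if $P=0$, integration over $t$ gives*
$$
d_{\rm TV}\big(W(t,G),\mathcal N(0,\sigma^2I/p)\big)\le C(pt^S+e^{-p/8}). \tag{A.1}
$$

A *Poisson batch mean of size $N$* of a random vector $\zeta$ is $N^{-1}\sum_{i\le\Pi}\zeta_i$, where the $\zeta_i$ are independent copies and $\Pi$ is an independent Poisson variable of mean $N$.

**Lemma A.3 (Batch means are tree series).** *Fix $r,S\ge2$, $d>0$ and $b\in\{0,1\}$. Suppose $\mathbf E|u^T\zeta|^{r+1}\le C$ for all unit $u$. Let $\bar\zeta$ be a Poisson batch mean of size $N$, and put $\eta=\sqrt{p/N}$ and $Y=(\bar\zeta-\mathbf E\zeta)/\eta$. Suppose that $t_*>0$ is small enough and that the tensors*
$$
A_2=\frac{\mathbf E\zeta\zeta^T-bI}{t_*},\qquad A_k=\frac{\eta^{k-2}\,\mathbf E\zeta^{\otimes k}}{t_*}\quad(3\le k\le r)
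$$
*have bounded norms. Then there is a regular series $W$ over $\{A_k\}$, of variance $d^2$, whose shape depends only on $(r,S)$ and whose coefficients depend only on $(r,S,d)$, such that*
$$
d_{\rm TV}\big(Y+dG_0,\ \sqrt b\,G_0+W(t_*,G)\big)\le C\big(pt_*^S+p\eta^{r-1}+e^{-p/8}\big).
$$
*On each side, $G_0$ is a unit Gaussian independent of the other term.*

**Lemma A.4 (Matrix averages).** *Let $p\le N$, and let $V_1,\dots,V_N$ be i.i.d. positive semidefinite $p\times p$ matrices with $\|\mathbf EV\|\le C$ and $(\mathbf E\|V\|^{q'})^{1/q'}\le CN^{1-\varepsilon}$. If $q'$ is large enough in terms of $\varepsilon$ and $\beta$, then $\|N^{-1}\sum_iV_i-\mathbf EV\|\le CN^{-\varepsilon/4}$ with probability at least $1-CN^{-\beta}$.*

### A.2 The correction procedure

Fix $\kappa,\beta>0$. Suppose $p\ge n^\kappa$, put $t_*=n^{-\kappa}$, and let $\omega\in[0,1]$ be a tolerance.

We run the algorithm on a probability space that also carries unit Gaussians. Some are drawn by the algorithm, and others are introduced by couplings. Each new group is independent of everything that precedes it. A random vector $X$ is *represented* by a series $W$ if
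$$
\|X-W(t_*,G)\|\le C\omega
$$
outside an event of probability $Cn^{-\beta}$. Represented vectors have bounded norm outside such an event. Since series are Lipschitz on bounded sets, substituting represented vectors into a series gives a represented vector.

An *evaluator* for $T\in\mathcal T$ takes computed vectors $a_1,\dots,a_k$, represented by $W^1,\dots,W^k$. It returns a vector represented by
$$
T[W^1,\dots,W^k]+tR,
$$
where $R$ is a tree series in the old and possibly some new Gaussians.

**Proposition A.5.** *Suppose we have computed $\mu+X$, where $\mu$ is deterministic and $X$ is represented by a regular series of variance $\sigma^2$. Suppose every $T\in\mathcal T$ has an evaluator. Fix $d>0$ and $S\ge2$. With a bounded number of evaluator calls, we can compute a vector whose law is within*
$$
C\big(\sqrt p\,\omega+pt_*^S+n^{-\beta}\big)
$$
*of $\mathcal N(\mu,(\sigma^2+d^2)I/p)$ in total variation. The number of calls, and the tensors called, depend only on $S$ and the shapes involved.*

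*Proof.* We use $P=0$. For $j=1,\dots,S-1$, suppose the current error is represented by a series $W$ that matches $0$ to order $j$. Take $D$ and $U$ from Lemma A.1, with variance $d^2/S$.

The algorithm draws the new Gaussians itself, so it knows their values. It computes each tree of $U$ from the leaves upward, calling an evaluator at each tensor. By induction on the tree, the result $\hat U$ is represented by $U+tR$ for some series $R$. The algorithm adds $D+t_*^j\hat U$ to its vector. The new error is represented by $W+D+t^jU+t^{j+1}R$, which matches $0$ to order $j+1$.

After $S-1$ rounds, the error $X'$ is represented by a series $W'$ that matches $0$ to order $S$. Finally add $(d/\sqrt S)G_0$, with $G_0$ a fresh unit Gaussian. Two Gaussians with covariance $d^2I/(Sp)$ and means $C\omega$ apart are within $C\sqrt p\,\omega$ in total variation. We may therefore replace $X'$ by $W'(t_*,G)$ at a cost of $C(\sqrt p\,\omega+n^{-\beta})$. Now apply (A.1), noting that $e^{-p/8}\le Cn^{-\beta}$. ∎

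### A.3 Proof of Theorem 3.1

We may assume $\varepsilon\le1/2$. Append zero coordinates so that $p=\lfloor N^{1-\varepsilon}\rfloor$, and discard them at the end. Put $t_*=N^{-\varepsilon/8}$, so that $\sqrt{p/N}\le t_*^4$. Choose $S$ and $r$ so large that
$$
pt_*^S+p\,t_*^{4(r-1)}\le N^{-\beta}.
$$
Let $\delta_1>0$ be a small constant. We apply Section A.2 with $n=N$ and $\omega=0$.

*Step 1: making the second moment nearly isotropic.* Let $\hat V$ be the empirical second moment of the first $\lfloor\delta_1N\rfloor$ observations. Since $\mathbf E\|\xi\|^q\le K^qp^{q/2}$, Lemma A.4 gives $\|\hat V-\mathbf E\xi\xi^T\|\le Ct_*^2$ outside an event of probability $CN^{-\beta}$. Condition on such a $\hat V$. Then $\hat V\preceq(1+\delta_1)I$.

To each later observation add an independent $\mathcal N(0,(1+\delta_1)I-\hat V)$ vector, and divide by $\sqrt{1+\delta_1}$. Call the result $\xi'$, and put $M_k=\mathbf E\xi'^{\otimes k}$. Its mean is $\mu'=\mathbf E\xi/\sqrt{1+\delta_1}$, and its directional moments up to order $q$ are bounded. The matrix $M_2^\circ=(M_2-I)/t_*$ has bounded norm. Take
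$$
\mathcal T=\{M_2^\circ,M_3,M_4,\dots\}.
$$

*Step 2: the initial vector.* Let $\bar\xi'$ be a Poisson batch mean of size $N_0=(1-3\delta_1)N$, and put $\eta=\sqrt{p/N_0}$. Compute
$$
\bar\xi'/\eta+\sqrt{\delta_1}\,G_0=\mu'/\eta+X.
$$
Apply Lemma A.3 with $b=1$. Here $A_2=M_2^\circ$, and $A_k$ is a known bounded multiple of $M_k$ for $k\ge3$. After a maximal coupling, $X$ is represented by a regular series over $\mathcal T$ of variance $1+\delta_1$.

*Step 3: evaluators.* Let $J$ be the total number of calls, and put $N'=\delta_1N/J$ and $\eta'=\sqrt{p/N'}$. Given bounded vectors $a_1,\dots,a_k$ with $k\ge1$, let
$$
\zeta^\circ=\xi'\prod_{i=1}^k(a_i^T\xi').
$$
Its mean is $M_{k+1}[a_1,\dots,a_k]$. Return a fresh Poisson batch mean of $\zeta^\circ$ of size $N'$, plus $t_*^2G_0$ with $G_0$ fresh. The returned vector equals
$$
M_{k+1}[a_1,\dots,a_k]+t_*^2(Y+G_0), \tag{A.2}
$$
where $Y$ is as in Lemma A.3 for $\zeta=\lambda\zeta^\circ$, with $\lambda=\eta'/t_*^2\le t_*$.

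Apply that lemma conditionally on the past, with $b=0$ and $d=1$. Its tensor $A_l$ equals $\lambda^l\eta'^{\,l-2}/t_*\le1$ times the tensor obtained from $M_{l(k+1)}$ by inserting $l$ copies of each $a_i$. A tree over $\{A_l\}$ is therefore a known bounded multiple of a tree over $\mathcal T$ with the $a_i$ among its leaves.

After a conditional maximal coupling, $Y+G_0$ is thus a tree series in the $a_i$ and new Gaussians. For $k\ge2$, (A.2) is an evaluator for $M_{k+1}$. For $k=1$, subtracting $a_1$ and dividing by $t_*$ gives an evaluator for $M_2^\circ$.

All shapes depend only on $(r,S)$, so $J$ is fixed before $N'$ is chosen. For the same reason, only moments up to an order determined by $(\varepsilon,\beta)$ occur. We take $q$ at least that large.

*Step 4: conclusion.* Apply Proposition A.5 with $d^2=\delta_1$, and multiply the result by $\eta\sqrt{1+\delta_1}$. We obtain a vector within $CN^{-\beta}$ of
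$$
\mathcal N\Big(\mathbf E\xi,\ \frac{(1+\delta_1)(1+2\delta_1)}{(1-3\delta_1)N}\,I\Big).
$$
For small $\delta_1$ this covariance is at most $(1+\delta)I/N$, and independent Gaussian noise makes it equal.

The expected number of observations used is at most $(1-\delta_1)N$. More than $N$ are requested with probability at most $e^{-cN}$, in which case the output is arbitrary. Each batch enters only through a running sum, so the procedure makes one pass, with $O(p^2)$ memory and $O(Np^2)$ operations. ∎

### A.4 Proof of Proposition 4.1

Write $\ell_k=\ell(Z_k,\cdot)$ and $\gamma=(pN)^{-1/2}$. The objective in (2) is $1/\gamma$-strongly convex, so
$$
\ell_k(\theta_k)+\frac{\|\theta_k-\theta_{k-1}\|^2}{2\gamma}\le\ell_k(\theta_\star)+\frac{\|\theta_{k-1}-\theta_\star\|^2-\|\theta_k-\theta_\star\|^2}{2\gamma}.
$$
By convexity, the left side is at least $\ell_k(\theta_{k-1})-\gamma\|\nabla\ell_k(\theta_{k-1})\|^2/2$. Summing over $k$ gives
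$$
\frac1N\sum_{k=1}^N\big[\ell_k(\theta_{k-1})-\ell_k(\theta_\star)\big]\le\frac{K^2}{2\gamma N}+\frac\gamma{2N}\sum_{k=1}^N\|\nabla\ell_k(\theta_{k-1})\|^2 .
$$
By A4, the right side has $L^{q/2}$ norm at most $K^2\sqrt{p/N}$.

Each summand on the left lies between $\nabla\ell_k(\theta_\star)^T(\theta_{k-1}-\theta_\star)$ and $\nabla\ell_k(\theta_{k-1})^T(\theta_{k-1}-\theta_\star)$. It therefore has bounded $L^q$ norm. Its conditional mean is $L(\theta_{k-1})-L(\theta_\star)$. Burkholder's inequality and Jensen's inequality now give
$$
\|L(\bar\theta)-L(\theta_\star)\|_{L^{q/2}}\le C\sqrt{p/N}\le Cn^{-1/(2s)}.
$$
By A2, A3 and convexity, $L(\theta)-L(\theta_\star)\ge c\min\{1,\|\theta-\theta_\star\|^2\}$. For $q\ge8s^2$, Markov's inequality yields $\|\bar\theta-\theta_\star\|\le Cn^{-1/(8s)}$ outside an event of probability $Cn^{-s}$.

Condition on such a $\bar\theta$. Since $p/h\le n^{1-1/(2s)}$, Lemma A.4 applies to both averages in (5), with $\varepsilon=1/(2s)$ and $\beta=s$. Both $\mathcal H$ and $\mathcal I$ are Lipschitz at $\theta_\star$, and the bias of $\mathcal H_h$ is at most $Kh$. Hence both matrix errors are at most $Cn^{-1/(8s)}$. For large $n$ the clipping is inactive, and (6) follows. ∎

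### A.5 Proof of Theorem 4.2

If $p>n^{1-1/s}$, then (7) is trivial. Assume otherwise, and put
$$
\kappa=\frac{\min\{\varepsilon,1/16\}}{4s},\qquad t_*=n^{-\kappa},\qquad\beta=s .
$$
Let $\delta_1>0$ be a small constant. Compute the pilot from at most $\delta_1n$ observations, and condition on a pilot satisfying (6). Since $\hat\Sigma$ is a function of the pilot, it suffices to bound the conditional distance from $\hat\theta$ to $\mathcal N(\theta_\star,\hat\Sigma)$.

*Step 1: normalizations.* If $p<n^\kappa$, append coordinates $\theta'$ to reach dimension $\lceil n^\kappa\rceil$. Give them the loss $\|\theta'\|^2/2-\Xi'^T\theta'$, where $\Xi'$ is a simulated standard normal vector. Extend the pilot by zeros and identity blocks, and discard the extra coordinates at the end. This multiplies $(p/n)^{s/2}$ by at most $Cn^{\kappa s/2}$.

Next, reparametrize by $(\hat H^{-1}\hat I\hat H^{-1})^{1/2}$. This changes $K$ and the bound (6) by constant factors. In the new coordinates, $\hat H$ is symmetric and $\hat H^{-1}\hat I\hat H^{-1}=I$.

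Put $\eta=\sqrt{p/n}$. Then $\eta\le t_*^4$, and the pilot errors are at most $Ct_*^4$. We apply Section A.2 with tolerance
$$
\omega=\eta^{s-1}t_*^{-2s}\le1 .
$$

*Step 2: a Gaussian gradient oracle.* By A3 and (6), on a fixed neighborhood of $\theta_\star$ the vector
$$
\xi=(1+\delta_1)^{-1/2}\hat H^{-1}\nabla\ell(Z,\theta)
$$
satisfies $\mathbf E\xi\xi^T\preceq I$. Apply Theorem 3.1 to a fresh batch of size $N\asymp n$, with its parameters $(\varepsilon,\beta,\delta)$ set to $(1/(2s),s,\delta_1)$. The moment order required depends only on $s$. After rescaling and a conditional coupling, we obtain
$$
\mathcal O(\theta)=\hat H^{-1}\nabla L(\theta)+\eta\,c_NG,\qquad c_N=(1+\delta_1)\sqrt{n/N}, \tag{A.3}
$$
outside an event of probability $Cn^{-s}$. Here $G$ is a unit Gaussian independent of the past.

One call will use $N_0=\lfloor(1-2\delta_1)n\rfloor$ observations. The other calls share $\delta_1n$ observations equally. Their number depends only on $(s,\varepsilon)$, so every $c_N$ is bounded.

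*Step 3: the tensors.* Define
$$
T_1=\frac{\mathcal H(\theta_\star)-\hat H}{t_*},\qquad T_k=\frac{\eta^{k-1}}{t_*^k}\nabla^{k+1}L(\theta_\star)\quad(2\le k\le s-1).
$$
These tensors are symmetric and have bounded norms. Take $\mathcal T=\{\hat H,\hat H^{-1},T_1,\dots,T_{s-1}\}$. Taylor's theorem gives
$$
\eta^{-1}\nabla L(\theta_\star+\eta x)=\hat Hx+\Phi(t_*,x)+O(\eta^{s-1}\|x\|^s), \tag{A.4}
$$
where
$$
\Phi(t,x)=\sum_{k=1}^{s-1}\frac{t^k}{k!}T_k[x,\dots,x].
$$

*Step 4: the initial vector.* Starting from $\bar\theta$, take $J_0=\lceil s/\kappa\rceil$ steps $\theta\leftarrow\theta-\mathcal O(\theta)$. The last step uses the large batch. Call the result $\tilde\theta$, and put $\tilde x=(\tilde\theta-\theta_\star)/\eta$.

On the ball of radius $t_*^3$ about $\theta_\star$, the map $\theta\mapsto\theta-\hat H^{-1}\nabla L(\theta)$ fixes $\theta_\star$ and is $t_*$-Lipschitz. The noise in (A.3) has norm at most $Ct_*^4$, so the iterates stay in this ball.

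Compare them with the sequence started at $\theta_\star$ and driven by the same Gaussians. After $J_0$ steps the two differ by at most $t_*^{J_0}\le n^{-s}\le\eta\omega$. By (A.4), in the variable $x$ the comparison sequence starts at $0$ and obeys
$$
x\leftarrow-\hat H^{-1}\Phi(t_*,x)-c_NG+O(\eta^{s-1}).
$$
Every term of $\Phi$ contains a factor $t$. Hence $\tilde x$ is represented by a regular series of variance $c_{N_0}^2$.

*Step 5: evaluators.* The matrices $\hat H$ and $\hat H^{-1}$ are known, so they are evaluated exactly. For $T_k$, choose numbers $w_0,\dots,w_{s-1}$ such that $\sum_zw_zf(z)=f'(0)$ for every polynomial $f$ of degree at most $s-1$. Given $a_1,\dots,a_k$, return
$$
\frac{t_*^k}{\eta}\sum_{z\in\{0,\dots,s-1\}^k}\Big(\prod_iw_{z_i}\Big)\hat H\,\mathcal O\Big(\tilde\theta+\eta t_*^{-2}\sum_iz_ia_i\Big)-\mathbf 1\{k=1\}\frac{\hat Ha_1}{t_*}. \tag{A.5}
$$
The query points are within $C\eta t_*^{-2}\le Ct_*^2$ of $\theta_\star$, so (A.3) and (A.4) apply.

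On the polynomial part of (A.4), the weighted sum computes exactly $t_*^{-2k}$ times the mixed derivative at $\tilde x$ in the directions $a_1,\dots,a_k$. The last term of (A.5) cancels the contribution of $\hat Hx$. Therefore (A.5) equals
$$
\sum_{l=k}^{s-1}\frac{t_*^{l-k}}{(l-k)!}T_l[a_1,\dots,a_k,\tilde x,\dots,\tilde x]
+t_*^kc_N\sum_z\Big(\prod_iw_{z_i}\Big)\hat HG_z+O(\omega).
$$
The term $l=k$ is $T_k[a_1,\dots,a_k]$. Every other term in the two sums is a tree with a positive power of $t_*$. So (A.5) is an evaluator.

*Step 6: conclusion.* Choose $\delta_1$ so that $c_{N_0}^2\le1+\delta/2$, and choose $S$ so that $nt_*^S\le n^{-s}$. Apply Proposition A.5 to $\tilde\theta/\eta=\theta_\star/\eta+\tilde x$, with $d^2=1+\delta-c_{N_0}^2$. Multiply the result by $\eta$. We obtain $\hat\theta$ with
$$
d_{\rm TV}\Big(\hat\theta,\mathcal N\big(\theta_\star,\tfrac{1+\delta}nI\big)\Big)\le C\big(\sqrt p\,\omega+n^{-s}\big)\le Cn^{2s\kappa}\sqrt n\,\eta^s .
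$$
Undoing Step 1 turns the covariance into $\hat\Sigma$ and costs a further factor $Cn^{\kappa s/2}$. Since $5s\kappa/2\le\varepsilon$, this proves (7). The bounds on memory and operations follow from those in Section A.3, because the number of calls is bounded. ∎

### A.6 Proof of Theorem 4.4

Put $a^2=p/(128n)$. Let $\mu_1,\dots,\mu_m$ be a maximal $2a$-separated subset of the ball of radius $8a$ in $e_1^\perp$. Comparison of volumes gives $m\ge4^{p-1}$.

Let $P_j$ be the law of $n$ independent $\mathcal N(\mu_j,I)$ vectors, and let $P_0$ be the corresponding law with mean zero. For independent uniform signs $\sigma_j$,
$$
\mathbf E_\sigma\int\Big(\frac1m\sum_j\sigma_j\frac{dP_j}{dP_0}\Big)^2dP_0=\frac1{m^2}\sum_je^{n\|\mu_j\|^2}\le\frac{e^{p/2}}{4^{p-1}}.
$$
We can therefore fix signs for which
$$
\Big\|\frac1m\sum_j\sigma_jP_j\Big\|_{L^1}\le2e^{-p/3}. \tag{A.6}
$$

Let $f(x)=x_1\chi(\|x\|^2)$, where $\chi$ is smooth, equals $1$ on $[0,1/4]$, and vanishes on $[1/2,\infty)$. Define
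$$
B(\theta)=c_0a^{s+1}\sum_j\sigma_jf\Big(\frac{\theta-\mu_j}a\Big),\qquad\ell(z,\theta)=\tfrac12\|\theta\|^2+B(\theta)-z^T\theta .
$$
The bumps have disjoint supports. For a small constant $c_0=c_0(s)$, we have $\|\nabla^kB\|\le1/2$ for $1\le k\le s+1$. Under $P_j$, also $\mathcal I(\theta)=I+\nabla L(\theta)\nabla L(\theta)^T$. All assumptions then hold for some $K=K(s,q)$, with $\Theta$ the ball of radius $2$ and $\mathcal H_h=\nabla^2\ell$.

Within distance $a/2$ of $\mu_j$, we have $\nabla B=\sigma_jc_0a^se_1$. Hence under $P_j$,
$$
\theta_\star=\mu_j-\sigma_jc_0a^se_1 .
$$
Let $\Delta_j$ be the value of (4) under $P_j$. Since $\hat\Sigma_{11}\le M/n$, the definition of $\Delta_j$ implies
$$
\sigma_j\Big(P_j(\hat\theta_1<0)-\tfrac12\Big)\ge c\min\{1,\sqrt n\,a^s\}-\Delta_j .
$$
By (A.6), the average over $j$ of the left side is at most $e^{-p/3}$. The theorem follows. ∎

## B Proofs of technical lemmas

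**Proof of Lemma A.1.** Tilting by $\exp(p\,u^TW_0)$ shifts each $G_i$ by $c_iu$. Hence
$$
\Lambda_W(t,u)=\frac{\sigma^2\|u\|^2}2+\sum_{k\ge1}\frac{p^{k-1}}{k!}\operatorname{cum}_k\Big(u^T(W-W_0)\big(t,(G_i+c_iu)_i\big)\Big), \tag{B.1}
$$
where $\operatorname{cum}_k$ is the $k$-th cumulant. By multilinearity, the coefficient of $t^j$ is a finite linear combination of terms
$$
p^{k-1}\operatorname{cum}(u^T\tau_1,\dots,u^T\tau_k),\qquad k\le j,
$$
where each leaf of each $\tau_i$ is either $u$ or a centered Gaussian.

We use the diagram formula (Leonov and Shiryaev, 1959). It states that the joint cumulant of $k$ products of centered jointly Gaussian variables is a sum over the pairings of all the factors that connect the $k$ products. Each pairing contributes the product of the covariances of its pairs. Here a pair of leaves has covariance $I/p$ if they carry the same variable, and zero otherwise.

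Fix a connecting pairing, and choose $k-1$ of its pairs that form a spanning tree on $\{1,\dots,k\}$. Because all tensors are symmetric, $u^T\tau_i$ can be re-rooted at any leaf $g$. That is, it equals $g^T\tau_i'$ for a tree $\tau_i'$ in $u$ and the other leaves. Contracting a chosen pair therefore substitutes one tree into a leaf of another, with a factor $1/p$.

The $k-1$ contractions produce a single expression $u^T\tau$, and their factors cancel $p^{k-1}$. For each remaining pair, put a new unit Gaussian at both of its leaves and take the expectation. This reproduces its covariance $I/p$.

Each term of $P(u)$ is also a multiple of $u^T\tau$ for a tree in $u$. Consequently,
$$
[t^j]\Lambda_W(t,u)-\mathbf 1\{j=1\}P(u)=\sum_\nu\alpha_\nu\,\mathbf E\big[u^T\tau_\nu(u,G')\big], \tag{B.2}
$$
where neither the list of trees nor the numbers $\alpha_\nu$ depend on $p$ or on the values of the tensors.

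Let $m_\nu$ be the number of leaves of $\tau_\nu$ equal to $u$. Replace these leaves by distinct new variables, also distinct across $\nu$, to obtain $\tau_\nu^\circ$. Let $D$ be $d_0$ times the sum of these variables and one spare variable, where $d_0^2(1+\sum_\nu m_\nu)=d^2$. Put
$$
U=-\sum_\nu\alpha_\nu d_0^{-m_\nu}\tau_\nu^\circ .
$$

Now apply (B.1) to $W+D+t^jU+t^{j+1}R$. The shift of the old variables is unchanged, and $R$ contributes nothing up to order $j$. The only new contribution to the coefficients of $t,\dots,t^j$ is $t^j\,\mathbf E[u^TU]$, computed with each variable of $D$ shifted by $d_0u$. These variables are independent, and each occurs at most once in $U$. That expectation is therefore the negative of (B.2). ∎

**Proof of Lemma A.2.** After an orthogonal mixing of the $m$ variables, we may write $g=(g_0,g')$ and $W_0=\sigma g_0$. Let $\chi$ be smooth, equal to $1$ on $[0,4m]$ and to $0$ on $[5m,\infty)$. Put
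$$
\widetilde W(t,g)=\sigma g_0+\chi(\|g\|^2)\,\big(W(t,g)-\sigma g_0\big).
$$
Let $\rho_t$ be the law of $\widetilde W(t,G)$. Part 1 follows from $\mathbf P(\|G\|^2>4m)\le e^{-p/2}$.

*Part 2.* The difference $\widetilde W-\sigma g_0$ has bounded support in $g$, has bounded derivatives, and vanishes at $t=0$. For $t\le t_0$, the map $g_0\mapsto\widetilde W(t,g_0,g')$ is therefore a diffeomorphism. Write its inverse as $g_0=x/\sigma+V(t,x,g')$. Implicit differentiation shows that $V$ has the same three properties, with bounds independent of $p$.

The change of variables gives $\rho_t=\rho_0e^{-p\varphi_t}$, where
$$
\varphi_t(x)=-\frac1p\log\mathbf E\,e^{-p\,\mathcal U(t,x,G')},\qquad
\mathcal U=\frac{x^TV}\sigma+\frac{\|V\|^2}2-\frac1p\log\det(I+\sigma\partial_xV).
$$
Since $|\operatorname{tr}A|/p\le\|A\|$, every derivative of $\mathcal U$ is bounded by a constant. Also $\mathcal U=0$ at $t=0$. Hence $|\varphi_t|\le Ct$, and after decreasing $t_0$ we have $\|\nabla^2_{g'}\mathcal U\|\le1/2$.

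Write $z=(t,x)$. Then $\nabla_z\varphi=\int\nabla_z\mathcal U\,d\pi_z$, where $\pi_z$ has density proportional to $\exp\{-p(\|g'\|^2/2+\mathcal U(z,g'))\}$. This strongly log-concave law is the limit, as $v\to\infty$, of the law of
$$
dY_v=-\big(Y_v+\nabla_{g'}\mathcal U(z,Y_v)\big)\,dv+\sqrt{2/p}\,dB_v,\qquad Y_0=0.
$$
Use the same Brownian motion $B$ for all $z$. A derivative $Y^{(k)}_v$ of order $k\ge1$ in $z$, taken in unit directions, solves the ordinary differential equation
$$
\frac d{dv}Y_v^{(k)}=-\big(I+\nabla^2_{g'}\mathcal U\big)Y^{(k)}_v+F_v^{(k)},\qquad Y_0^{(k)}=0.
$$
The forcing term $F^{(k)}_v$ consists of derivatives of $\mathcal U$ applied to unit vectors and to derivatives of $Y_v$ of orders $1,\dots,k-1$. Since $I+\nabla^2_{g'}\mathcal U\succeq I/2$, we have $\|Y^{(k)}_v\|\le2\sup_v\|F^{(k)}_v\|$.

By induction, $\|Y^{(k)}_v\|\le C_k$ for every $v$ and every Brownian path. Thus every derivative of $z\mapsto\mathbf E\,\nabla_z\mathcal U(z,Y_v)$ is bounded uniformly in $v$ and $p$. These functions converge pointwise to $\nabla_z\varphi$, and the bounds pass to the limit by the Arzelà–Ascoli theorem. This proves part 2.

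*Part 3, derivative bounds.* Put
$$
\psi=\frac{\|x\|^2}{2\sigma^2}+\varphi_t(x),\qquad e_t=\partial_t\rho_t-pP(-\nabla/p)\rho_t,\qquad Q_t=e_t/\rho_t .
$$
Faà di Bruno's formula gives
$$
\frac{(-\nabla/p)^{\otimes k}\rho_t}{\rho_t}=\sum_{\mathcal P}\ \bigotimes_{B\in\mathcal P}\Big(-\frac1p\Big)^{|B|-1}\nabla^{|B|}\psi, \tag{B.3}
$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,k\}$.

A tensor of order $l$ and norm $C$ is a sum of $p^{l-1}$ rank-one tensors of norm at most $C$, as one sees by expanding $l-1$ of its indices in a basis. When (B.3) is contracted with $A_k$, these counts cancel the powers of $1/p$. Part 2 then implies, for every fixed $j$,
$$
|\partial_t^jQ_t(x)|\le Cp\,(1+\|x\|)^C. \tag{B.4}
$$

*Part 3, Taylor coefficients.* Write $W_{j,i}$ for the $i$-th coordinate of $W_j$. Put $\varrho_0=\rho_0$, and for $j\ge1$,
$$
\varrho_j(x)=\sum_{k=1}^j\frac{(-1)^k}{k!}\sum_{\substack{j_1+\dots+j_k=j\\ j_l\ge1}}\ \sum_{i_1,\dots,i_k}\partial_{i_1}\cdots\partial_{i_k}\Big\{\rho_0(x)\,\mathbf E\prod_{l=1}^kW_{j_l,i_l}(x/\sigma,G')\Big\}.
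$$
Integration by parts shows that $\int e^{pu^Tx}\varrho_j(x)\,dx$ is the coefficient of $t^j$ in $e^{p\Lambda_W}$. By hypothesis, $(\partial_t-pP(u))e^{p\Lambda_W}=O(t^{S-1})$. Uniqueness of Laplace transforms gives
$$
(j+1)\varrho_{j+1}=pP(-\nabla/p)\varrho_j,\qquad 0\le j\le S-2 .
$$

Testing against smooth functions shows that the $j$-th Taylor coefficient of $\rho_t$ at $t=0$ is given by the same formula as $\varrho_j$, with an extra factor $\chi^k$ inside the expectation. The two integrands differ only where $\|g\|^2\ge4m$. There, they and their derivatives are bounded by the Gaussian density times a fixed polynomial in $p$ and $\|g\|$. The Cauchy–Schwarz inequality therefore gives
$$
\big\|\partial_t^je_t|_{t=0}\big\|_{L^1}\le Cp^Ce^{-p/4},\qquad0\le j\le S-2 .
$$

By part 2, $|\partial_t^l(1/\rho_t)|_{t=0}|\le Cp^l/\rho_0$ and $\rho_t\le e^{Cpt}\rho_0$. Leibniz's rule yields, for $j\le S-2$ and $t_0$ small enough,
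$$
\int\big|\partial_t^jQ_t|_{t=0}\big|\,\rho_t\,dx\le Cp^Ce^{Cpt-p/4}\le Ce^{-p/8}.
$$
Expand $Q_t$ in $t$ through order $S-2$, and bound the remainder by (B.4). The moments of $\|x\|$ under $\rho_t$ are bounded. Hence
$$
\|e_t\|_{L^1}=\int|Q_t|\,\rho_t\,dx\le C\big(pt^{S-1}+e^{-p/8}\big). \qquad∎
$$

**Proof of Lemma A.3.** Start from the series $(d/\sqrt S)g_1$. Apply Lemma A.1 a total of $S-1$ times, each time with variance $d^2/S$ and $R=0$. The result is a regular series $W$ of variance $d^2$ that matches $P(u)=\sum_{k=2}^rA_k[u,\dots,u]/k!$ to order $S$. Let $\rho_t$ be given by Lemma A.2.

The vector $Y$ is the value at time $1$ of a compensated compound Poisson process $(Y_v)$, with jump rate $N$ and jumps $\eta\zeta/p$. Its generator acts on densities by
$$
\mathcal A\rho(x)=N\,\mathbf E\Big[\rho\Big(x-\frac{\eta\zeta}p\Big)-\rho(x)+\frac\eta p\,\partial_\zeta\rho(x)\Big],
$$
where $\partial_\zeta=\zeta^T\nabla$. We have $N\eta^k=p\eta^{k-2}$. Taylor's theorem and the translation invariance of the $L^1$ norm give
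$$
\Big\|\mathcal A\rho_t-\frac b{2p}\operatorname{tr}\nabla^2\rho_t-t_*\,pP(-\nabla/p)\rho_t\Big\|_{L^1}\le p\eta^{r-1}\,\mathbf E\big\|(\partial_\zeta/p)^{r+1}\rho_t\big\|_{L^1}. \tag{B.5}
$$

We bound the last expectation by (B.3). A block of size one contributes $|\zeta^T\nabla\psi(x)|$, whose $L^{r+1}$ norm in $\zeta$ is at most $C(1+\|x\|)$. A block of size $l\ge2$ contributes at most
$$
Cp^{1-l}\|\zeta\|^l\le C(\|\zeta\|/\sqrt p)^l,
$$
and $\|\zeta\|/\sqrt p$ has bounded $L^{r+1}$ norm. By Hölder's inequality and integration against $\rho_t$, the right side of (B.5) is at most $Cp\eta^{r-1}$.

For $0\le t\le t_*$, define
$$
\nu_t=\rho_t*\mathcal N\Big(0,\frac{bt}{pt_*}I\Big)*\operatorname{Law}(Y_{1-t/t_*}).
$$
Then $\nu_0$ is the law of $Y+dG_0$, and $\nu_{t_*}$ is within $e^{-p/2}$ of the law of $\sqrt b\,G_0+W(t_*,G)$.

Since $\rho_t$ is smooth with Gaussian tails, $\nu_t$ is differentiable in $L^1$. Its derivative is the convolution of a probability measure with
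$$
\partial_t\rho_t-\frac1{t_*}\Big(\mathcal A\rho_t-\frac b{2p}\operatorname{tr}\nabla^2\rho_t\Big).
$$
By (B.5) and part 3 of Lemma A.2, this function has $L^1$ norm at most $C(pt_*^{S-1}+e^{-p/8}+p\eta^{r-1}/t_*)$. Integrating over $[0,t_*]$ proves the lemma. ∎

**Proof of Lemma A.4.** Put $M=N^{1-3\varepsilon/4}$ and $V_i'=V_i\mathbf 1\{\|V_i\|\le M\}$. Markov's inequality gives
$$
\mathbf P(V_i\ne V_i'\text{ for some }i)\le CN^{1-\varepsilon q'/4},\qquad\|\mathbf EV-\mathbf EV'\|\le CN^{1-\varepsilon q'/4}.
$$
Both are negligible for large $q'$. Since $0\preceq V'\preceq MI$, we have $\|V'-\mathbf EV'\|\le M$ and $\|\mathbf E(V'-\mathbf EV')^2\|\le CM$.

The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $p\times p$ matrices with $\|X_i\|\le M$ and $\|\sum_i\mathbf EX_i^2\|\le v$ satisfy
$$
\mathbf P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2v+2Mx/3}\Big).
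$$
With $v=CNM$ and $x=N^{1-\varepsilon/4}$, the right side is at most $2p\exp(-cN^{\varepsilon/4})\le CN^{-\beta}$. ∎
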